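# The Leveling Algorithm in More Than One Dimension: A Counterexample with Four Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leveling algorithm of Topaloglu and Powell learns the slopes of a concave function of one variable. It smooths one slope with a sample and then restores concavity by changing the other slopes as little as possible. We study the same rule, with change measured by least squares, for the gradients at $S$ points of $\mathbb R^d$. We construct four points in the plane, a concave function with four linear pieces, bounded independent noise and an initial approximation with the following property. For every deterministic Robbins–Monro step size sequence, there is a sampling schedule under which the iterates oscillate forever with positive probability. The sampling probabilities vary with time, but they are fixed in advance and bounded away from zero. We show that the one dimensional convergence theorem extends to all configurations of $S$ points in $\mathbb R^d$ if and only if $d=1$ or $S\le3$. We also prove almost sure convergence for every configuration when the sampling probabilities are sufficiently close to uniform.

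**Keywords:** Stochastic approximation, concave functions, cyclic monotonicity, nonseparable recourse, counterexample

Suppose that we want to solve

$$\max_{x\in\mathcal X}\ F(x)=E[f(x,\xi)],$$

where $\mathcal X\subset\mathbb R^d$, each $f(\cdot,\xi)$ is concave, and we can only observe sample gradients at finitely many points. If an approximation of $F$ is to be optimized while it is being learned, it should be concave after every update.

For $d=1$, the leveling algorithm of Topaloglu & Powell (2003) achieves this. It keeps the smoothed estimate at the sampled point and moves the other slopes just enough to put them back in order. Its convergence theorem places no restriction on the order of the visits or on their relative frequencies. Each slope only needs to receive an infinite total step size. This paper asks whether that guarantee survives when the recourse function is not separable.

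Later work has extended the method in other directions. Powell, Ruszczyński & Topaloglu (2004) use an orthogonal projection for separable approximations, and Nascimento & Powell (2013) treat multistage problems with a scalar resource. The closest work is Jiang & Powell (2015), who prove convergence for real valued functions that are monotone on a partial order. Their proposition 4.1 identifies leveling as the least squares repair that holds the sampled value fixed, and they propose this description as the basis for extensions. In all of these convergence results, each shape constraint compares two numbers. Concavity in several variables instead requires cyclic monotonicity of the gradients (Rockafellar (1966)). Dawkins, Han & Xu (2022) use an equivalent condition to fit convex functions to a batch of gradients.

We apply the description of Jiang and Powell to cyclic monotonicity. The resulting algorithm coincides with leveling when $d=1$, and we know of no earlier analysis of it when $d\ge2$.

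Our main result, theorem 2.1, is that it can fail for four points in the plane. In the example, the true gradients satisfy every concavity constraint strictly, and the estimates would converge if we made no repairs. The example is minimal in both the dimension and the number of points (corollary 3.1). Its sampling distribution changes with time and is far from uniform at each iteration. Some imbalance is necessary, because theorem 3.1 proves convergence in every dimension under nearly uniform sampling. We leave open the case of a fixed sampling distribution that is far from uniform.

Section 1 describes the algorithm, section 2 constructs the counterexample, and section 3 proves the convergence results.

## 1 Basic Notation

Fix distinct points $x_1,\dots,x_S\in\mathbb R^d$ with $S\ge2$. We write $|\cdot|$ for the Euclidean norm on both $\mathbb R^d$ and $(\mathbb R^d)^S$.

Given $g=(g_1,\dots,g_S)\in(\mathbb R^d)^S$, the *weight* of the arc from $i$ to $j$ is $\langle g_i,x_j-x_i\rangle$. A *cycle* $c$ is a directed cycle through at least two distinct indices, and $c(j)$ is the successor of $j$ on it. Put

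$$\ell_c(g)=\sum_{j\in c}\langle g_j,x_{c(j)}-x_j\rangle,\qquad K=\{g:\ell_c(g)\ge0\text{ for every cycle }c\}.$$

We call $c$ *tight* at $g$ if $\ell_c(g)=0$. Adding the same vector to every $g_j$ does not change $\ell_c(g)$.

Supergradients of a concave function at $x_1,\dots,x_S$ form an element of $K$. Conversely, if $g\in K$, shortest path distances give numbers $h_j$ with $h_j\le h_i+\langle g_i,x_j-x_i\rangle$ for all $i,j$. The piecewise linear concave function

$$x\mapsto\min_i\{h_i+\langle g_i,x-x_i\rangle\}\tag{1}$$

then has supergradient $g_j$ at $x_j$. Maintaining concavity therefore means staying in $K$.

Let $v_j$ be the expected sample gradient at $x_j$. Figure 1 gives the algorithm for estimating $v=(v_1,\dots,v_S)$.

> **Step 0.** Take a deterministic $\hat v^0\in K$ and set $k=0$.
>
> **Step 1.** Select an index $s^k$ and observe a sample gradient $v^k$ at $x_{s^k}$.
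>
> **Step 2.** Smooth: set $\tilde v^k_j=(1-\alpha^k)\hat v^k_j+\alpha^kv^k$ if $j=s^k$, and $\tilde v^k_j=\hat v^k_j$ otherwise.
>
> **Step 3.** Repair: set $\hat v^{k+1}=\arg\min\{|g-\hat v^k|:g\in K,\ g_{s^k}=\tilde v^k_{s^k}\}$. Increase $k$ by one and return to step 1.

*Figure 1: The leveling algorithm in $\mathbb R^d$*

If $d=1$ and $x_1<\dots<x_S$, then $K=\{g_1\ge\dots\ge g_S\}$. Step 3 then sets each slope that is out of order equal to the smoothed slope, which is the update of Topaloglu & Powell (2003).

For a numerical example in the plane, let $x_1=(0,0)$, $x_2=(1,1)$ and $\hat v^k=0$. If $s^k=2$, $v^k=(4,0)$ and $\alpha^k=0.5$, then $\hat v_2^{k+1}=(2,0)$. The only constraint is $\langle g_1-g_2,(1,1)\rangle\ge0$, so $\hat v_1^{k+1}=(1,1)$.

Let $\mathcal F^k$ be the history before iteration $k$. We write $e^k=\hat v^k-v$ for the error, $\zeta^k=v^k-v_{s^k}$ for the noise, and $r^k=\hat v^{k+1}-\tilde v^k$ for the repair. We use three assumptions.

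**A.1.** $|\zeta^k|\le M$ for a constant $M$.

**A.2.** $v\in K$ and $E[\zeta^k\mid\mathcal F^k,s^k]=0$.

**A.3.** The step sizes $\alpha^k\in(0,1]$ are deterministic, $\sum_k(\alpha^k)^2<\infty$, and $\sum_k\alpha^k1_{\{s^k=j\}}=\infty$ a.s. for every $j$.

Topaloglu and Powell also assume that, given $s^k$, the sample is independent of the past and has a law that does not depend on $k$. Our counterexample satisfies these conditions as well.

**Property 1.1** *Step 3 is well defined and $|\hat v^{k+1}-\hat v^k|\le\sqrt S\,\alpha^k(|e^k|+|\zeta^k|)$. Moreover, $r^k_{s^k}=0$ and*

$$r^k_j=\sum_{c\ni j}\mu_c^k\,(x_{c(j)}-x_j)\qquad(j\ne s^k),\tag{2}$$

*where $\mu_c^k\ge0$, and $\mu_c^k=0$ unless $c$ is tight at $\hat v^{k+1}$.*

**Proof:** Adding $\alpha^k(\zeta^k-e^k_{s^k})$ to every $\hat v^k_j$ gives a feasible point, which proves the first statement. Equation (2) is the Karush–Kuhn–Tucker condition. □

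## 2 Nonconvergence for Two Dimensional Recourse Functions

We label the four points $A,P,B,Q$ and attach a vector $w_j$ and a height $h_j$ to each.

| $j$ | $A$ | $P$ | $B$ | $Q$ |
|---|---|---|---|---|
| $x_j$ | $(0,0)$ | $(-2,1)$ | $(1,0)$ | $(3,-1)$ |
| $w_j$ | $(0,-1)$ | $(-1,-4)$ | $(0,1)$ | $(1,4)$ |
| $h_j$ | $0$ | $-1$ | $0$ | $-1$ |

The *reduced weight* $\langle w_i,x_j-x_i\rangle+h_i-h_j$ is zero on the six arcs $AB$, $AP$, $PB$, $BA$, $BQ$, $QA$. It is 1 on $PA$ and $QB$, 2 on $AQ$ and $BP$, and 3 on $PQ$ and $QP$.

The six arcs with zero reduced weight form exactly four cycles, which we call *critical*. A critical cycle goes from $A$ to $B$, directly or through $P$, and returns to $A$, directly or through $Q$. Thus $\ell_c(w)=0$ for critical cycles, and $\ell_c(w)\ge1$ for all others.

Let $\delta>0$ be a sufficiently small absolute constant, and put

$$T=1/\delta,\qquad\theta=\delta^{10},\qquad\nu=(1,3).$$

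For a large constant $H$, to be chosen last, the true gradients are

$$v_A=Hw_A+\theta\nu,\quad v_P=Hw_P,\quad v_B=Hw_B-\theta\nu,\quad v_Q=Hw_Q.$$

The number $\langle\nu,x_j\rangle$ is 0 at $A,Q$ and 1 at $P,B$. Hence $\ell_c(v)=2\theta$ for critical cycles, and $\ell_c(v)\ge H$ for all others.

Since all these values are positive, we can subtract a small constant from every arc weight before computing the shortest path distances in (1). This gives a concave function $F$ with four linear pieces that is differentiable at each $x_j$, with gradient $v_j$. We set

$$f(x,\xi)=F(x)+\xi\langle\nu,x\rangle.$$

The samples are $v^k=v_{s^k}+\xi^k\nu$, where the $\xi^k$ are independent and uniform on $\{-1,1\}$. The initial approximation is $\hat v^0_j=Hw_j+(0,-1)$ for $j=A,P$, and $\hat v^0_j=Hw_j$ for $j=B,Q$.

Now fix step sizes in $(0,1]$ with $\sum_k\alpha^k=\infty$ and $\sum_k(\alpha^k)^2<\infty$. Before an iteration $k_0$, specified later, we sample uniformly. From $k_0$ on, we divide the iterations into consecutive stages. A *stage of length $t$* ends as soon as its step sizes add up to at least $t$. An *$A$-phase* consists of three stages:

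1. For length $T$, sample $A$ with probability $\delta^2$ and $P$ otherwise.
2. For length $2T$, sample $A$.
3. For length $T$, sample $P$.

A *$B$-phase* is the same with $B,Q$ in place of $A,P$. The phases alternate, starting with an $A$-phase.

Finally, each iteration is declared *stray* with probability $\theta$. In a stray iteration we ignore the rule above and sample uniformly. The other iterations are *regular*. All these choices use independent randomness, which is also independent of the $\xi^k$. Thus the $s^k$ are independent, each point has probability at least $\theta/4$ at every iteration, and A.1–A.3 hold.

### 2.1 The Proof Technique

At the start of an $A$-phase, an error at $A$ is offset by an error at $P$. Sampling $P$ removes the offset and drives the approximation toward a violation of concavity. In the relevant directions, the samples at $A$ are noisy and those at $P$ are not. When the errors are small, nearly all of the repairing is therefore done in the rare iterations that sample $A$. In these iterations the estimate at $A$ is held fixed, so the error moves to $B$ and $Q$. The obtuse angle at $B$ magnifies it by a factor close to $19/11$, and the next phase sends it back.

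To make this precise, let $K'\supset K$ be the cone defined by the four critical cycles alone. Until the proof of theorem 2.1, $\hat v^k$ denotes the iterates of the *relaxed algorithm*, which uses $K'$ in step 3. Property 1.1 holds for it too. Its errors do not depend on $H$, because $K'$ is invariant under adding multiples of $w$.

Under the vector $\hat v^k-Hw$, let $a^k=(a^k_1,a^k_2,a^k_3)$ be the weights of $AB,AP,PB$, and let $b^k=(b^k_1,b^k_2,b^k_3)$ be the weights of $BA,BQ,QA$. Membership in $K'$ means

$$\min\{a_1,a_2+a_3\}+\min\{b_1,b_2+b_3\}\ge0.\tag{3}$$

Initially $a^0=(0,-1,1)$ and $b^0=0$. The true gradients correspond to $a=b=(\theta,\theta,0)$.

Smoothing at $A$ replaces $a_i$ by $(1-\alpha^k)a_i+\alpha^k(\theta+\xi^k)$ for $i=1,2$. Smoothing at $P$ replaces $a_3$ by $(1-\alpha^k)a_3$. Smoothing at $B$ and $Q$ acts on $b$ in the same way, with $-\xi^k$ in place of $\xi^k$.

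To describe the repair, let $\phi_1,\phi_2,\psi_1,\psi_2$ be the sums of the multipliers in (2) over the cycles that use $AB,AP,BA,BQ$, respectively. We call

$$\mu^k=\phi_1+\phi_2=\psi_1+\psi_2$$

the *flow* at iteration $k$. The repair adds

$$(\phi_1-2\phi_2,\ -2\phi_1+5\phi_2,\ 10\phi_2)\ \text{ to }a,\qquad(\psi_1-2\psi_2,\ -2\psi_1+5\psi_2,\ 10\psi_2)\ \text{ to }b,\tag{4}$$

except that arcs leaving the sampled point are not changed. In particular, $a_3^k\ge0$ and $b_3^k\ge0$ for all $k$.

These rules are symmetric in $a$ and $b$, so it is enough to analyze $A$-phases. Throughout section 2, the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $\delta$.

### 2.2 Important Properties

Suppose that $k$ is a regular iteration in the first stage of an $A$-phase and that $\max_i|a_i^k|\le\delta^4$. In this case put

$$G^k=\mu^k\big(1_{\{s^k=P\}}-\delta\,1_{\{s^k=A\}}\big).$$

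Define $G^k$ symmetrically in $B$-phases, and put $G^k=0$ in all other cases. The next lemma says that, when errors are small, little of the flow occurs while $P$ is sampled.

**Lemma 2.1** *We have $|G^k|\le20\alpha^k$ and $E[G^k\mid\mathcal F^k]\le0$.*

**Proof:** Consider a regular iteration of an $A$-phase, and let $D\ge0$ be the amount by which $\tilde v^k$ violates (3). We first show that

$$D/30\le\mu^k\le10D.\tag{5}$$

By (4), the repair raises the left side of (3) by at most $30\mu^k$, which gives the first inequality. By property 1.1,

$$|r^k|^2=\sum_c\mu_c^k\ell_c(r^k)=-\sum_c\mu_c^k\ell_c(\tilde v^k)\le\mu^kD.$$

Since $B$ is not sampled, $\langle r_B^k,\nu\rangle=-\mu^k$. Thus $|r^k|^2\ge(\mu^k)^2/10$, which gives the second inequality.

Now suppose that $k$ is in the first stage and $\max_i|a_i^k|\le\delta^4$. Then $D\le2\alpha^k$, so $|G^k|\le20\alpha^k$.

Let $\sigma\ge0$ be the left side of (3) before smoothing. Smoothing at $P$ lowers it by at most $\alpha^k\delta^4$. If $\sigma\ge\alpha^k\delta^4$, sampling $P$ produces no flow, so $G^k\le0$.

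If $\sigma<\alpha^k\delta^4$, sampling $P$ produces flow at most $10\alpha^k\delta^4$. Sampling $A$ with $\xi^k=-1$ lowers both $a_1$ and $a_2$ by at least $\alpha^k/2$. It therefore gives $D\ge\alpha^k/4$ and $\mu^k\ge\alpha^k/120$. Given $\mathcal F^k$ and that the iteration is regular, the expectation of $G^k$ is at most

$$10\alpha^k\delta^4-\delta\cdot\frac{\delta^2}{2}\cdot\frac{\alpha^k}{120}\le0.\qquad\square$$

Put $\beta_j^k=\alpha^k1_{\{k\text{ regular},\,s^k=j\}}$. Consider the eight sequences

$$\beta_A^k,\quad\beta_P^k,\quad\beta_B^k,\quad\beta_Q^k,\quad\beta_A^k\xi^k,\quad\beta_B^k\xi^k,\quad\alpha^k1_{\{k\text{ stray}\}},\quad G^k.$$

Let $\mathcal E$ be the event that $s^k=Q$ for all $k<k_0$ and that each of these sequences $X^k$ satisfies

$$\Big|\sum_{k=l}^{l'}\big(X^k-E[X^k\mid\mathcal F^k]\big)\Big|\le\theta\qquad\text{for all }k_0\le l\le l'.\tag{6}$$

Each sequence has $|X^k|\le20\alpha^k$. By the martingale maximal inequality, (6) holds for all eight with conditional probability at least $1-C_0\sum_{k\ge k_0}(\alpha^k)^2$ given $\mathcal F^{k_0}$, where $C_0$ depends only on $\theta$. Let $k_0$ be the first index for which this bound is positive. Then

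$$\mathbb P(\mathcal E)>0\qquad\text{and}\qquad\mathbb P(\mathcal E)\ge1-C_0\sum_{k\ge0}(\alpha^k)^2.\tag{7}$$

The second inequality is trivial when $k_0>0$.

The rest of the argument is deterministic and takes place on $\mathcal E$. The iterations before $k_0$ do not change $a$ or $b$, and $|e^{k_0}|\le4$. In each $A$-phase, (6) gives the following estimates.

- Over the first stage, $\sum\beta_P^k\ge T/2$ and $\sum\beta_A^k=O(\delta)$.
- Over the second stage, $\sum\beta_A^k\ge T/2$.
- Over the third stage, $\sum\beta_P^k\ge T/2$.
- The step sizes of the stray iterations add up to $O(\theta T)$.

**Lemma 2.2** *On $\mathcal E$, $\sup_k|e^k|=O(T)$. The stray iterations of any one phase move the iterate by a total distance $O(\delta^8)$.*

**Proof:** Let $\Delta^k=\hat v^{k+1}-\hat v^k$, and let $\bar\zeta$ have all four blocks equal to $\zeta^k$, so that $|\bar\zeta|^2=40$. The point $(1-\alpha^k)\hat v^k+\alpha^k(v+\bar\zeta)$ is feasible in step 3. The optimality condition for a projection onto a convex set gives

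$$\alpha^k\langle\Delta^k,e^k-\bar\zeta\rangle+|\Delta^k|^2\le0.$$

Since $\alpha^k\le1$, it follows that

$$|e^{k+1}|^2\le|e^k|^2-\frac{|\Delta^k|^2}{\alpha^k}+2\sqrt{40}\,|\Delta^k|\le|e^k|^2-\frac{|\Delta^k|^2}{2\alpha^k}+80\alpha^k.\tag{8}$$

Consider a period consisting of an $A$-phase and the following $B$-phase, starting at iteration $m$. Its step sizes add up to at most $L=9T$, and each point receives total step size at least 1. Let $\Gamma$ be the sum of $|\Delta^k|^2/\alpha^k$ over the period. By the Cauchy–Schwarz inequality, $\sum|\Delta^k|\le\sqrt{L\Gamma}$. Whenever $s^k=j$ in the period,

$$|\Delta^k|\ge\alpha^k\big(|e_j^k|-\sqrt{10}\big)\ge\alpha^k\big(|e_j^m|-\sqrt{L\Gamma}-\sqrt{10}\big).$$

Summing over these iterations shows that $|e_j^m|\le2\sqrt{L\Gamma}+\sqrt{10}$.

If $\Gamma<160L$, we conclude that $|e^m|=O(T)$. Otherwise, (8) shows that the error norm at the end of the period is at most $|e^m|$. In either case $|e^k|^2\le|e^m|^2+80L$ throughout the period. Induction over the periods proves the first statement.

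By property 1.1, each iteration then moves the iterate by $O(T\alpha^k)$. The stray iterations of a phase contribute $O(\theta T^2)=O(\delta^8)$. □

### 2.3 Nonconvergence Proof

We say that a state is *loaded at $A$ with size $U$* if

$$a_2=-U,\qquad U\ge\delta^5,\qquad|a_1|\le U,\qquad a_3\le2U,\qquad|b_1|+|b_2|+b_3\le\delta U.$$

Being loaded at $B$ is defined by exchanging $a$ and $b$. The state at iteration $k_0$ is loaded at $A$ with size 1.

In lemmas 2.3 and 2.4 and proposition 2.1, we work on $\mathcal E$ and fix an $A$-phase with iterations $m,\dots,m'-1$. We assume that its initial state is loaded at $A$ with size $U$. Both $\theta$ and the total effect of the stray iterations are then $O(\delta^3U)$.

For $m\le k\le m'$, let $W^k$ be the total flow in the regular iterations among $m,\dots,k-1$, and put

$$V^k=\max_{m\le l\le k}\ \max\{0,\,-a_1^l,\,-a_2^l-a_3^l\}.$$

The next lemma shows that this single number determines $b^k$ up to a small error.

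**Lemma 2.3** *For $m\le k\le m'$,*

$$b^k=\frac{V^k}{11}(11,-19,30)+O(\delta U),\qquad W^k=\frac{20}{11}V^k+O(\delta U).$$

**Proof:** Let $\Psi^k=(\Psi_1^k,\Psi_2^k)$ be the sum of $(\psi_1,\psi_2)$ over the regular iterations among $m,\dots,k-1$. These iterations never sample $B$ or $Q$. By (4),

$$\begin{pmatrix}b_1^k\\b_2^k+b_3^k\end{pmatrix}=N\Psi^k+O(\delta U),\qquad N=\begin{pmatrix}1&-2\\-2&15\end{pmatrix},\qquad N^{-1}=\frac1{11}\begin{pmatrix}15&2\\2&1\end{pmatrix}.$$

Suppose that $\Psi_1^k>0$, and let $l\le k$ be the time just after its last increase. A cycle through $BA$ is tight at time $l$, so $b_1^l\le V^k$. Since $\Psi_2$ is nondecreasing,

$$\Psi_1^k-2\Psi_2^k\le V^k+O(\delta U).$$

This also holds when $\Psi_1^k=0$. The same argument for $BQ$ gives $-2\Psi_1^k+15\Psi_2^k\le V^k+O(\delta U)$. As $N^{-1}$ has positive entries, we obtain, componentwise,

$$\Psi^k\le\frac{V^k}{11}(17,3)+O(\delta U).$$

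The matching lower bound is trivial if $V^k=0$. Otherwise take a time $l\le k$ at which the maximum defining $V^k$ is attained. By (3), both $b_1^l$ and $b_2^l+b_3^l$ are at least $V^k$. Hence

$$\Psi^k\ge\Psi^l\ge\frac{V^k}{11}(17,3)-O(\delta U).$$

Substituting into (4) and into $W^k=\Psi_1^k+\Psi_2^k$ proves the lemma. □

We next record how $a$ evolves. For $m\le l\le k\le m'$, let $\Pi(l,k)=\prod_{t=l}^{k-1}(1-\beta_A^t)$. Let $\Lambda(l,k)$ be the total flow in those regular iterations among $l,\dots,k-1$ that sample $P$. These are the only regular iterations that repair $A$. Unrolling the recursion for $a_1$ and $a_2$ gives

$$|a_i^k-\Pi(l,k)a_i^l|\le5\Lambda(l,k)+O(\delta^3U),\qquad i=1,2.\tag{9}$$

Here the noise contributes $\sum_{t=l}^{k-1}\Pi(t+1,k)\beta_A^t\xi^t$. The factors $\Pi(t+1,k)$ lie in $[0,1]$ and are nondecreasing in $t$, so summation by parts and (6) bound this contribution by $\theta$ in absolute value.

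Adding up the increments of $a_3$ gives

$$a_3^k+\sum_{t=m}^{k-1}\beta_P^ta_3^t\le2U+10W^k+O(\delta^3U).\tag{10}$$

In particular, (9), (10) and lemma 2.3 imply

$$\max_i|a_i^k|=O(U+V^k).\tag{11}$$

**Lemma 2.4** *Let $m_1$ be the start of the second stage, and put $V=V^{m_1}$. Then $V\ge U/12$. If $U\le12\delta^5$, then $V\ge0.9U$.*

**Proof:** Over the first stage, $\sum\beta_P^t\ge T/2$. By (10), some time $l$ in this stage has $a_3^l=O(\delta)(U+V)$. Also $\Pi(m,l)\ge1-O(\delta)$. Writing $\Lambda=\Lambda(m,m_1)$, we obtain from (9)

$$V\ge-a_2^l-a_3^l\ge U-5\Lambda-O(\delta)(U+V).\tag{12}$$

Lemma 2.3 gives $\Lambda\le W^{m_1}\le2V+O(\delta U)$. Thus $11V\ge U-O(\delta)(U+V)$, which proves the first statement.

For the second statement, we may assume that $V<U\le12\delta^5$. By (11), $\max_i|a_i^k|=O(\delta^5)\le\delta^4$ throughout the first stage. Lemma 2.1 and (6) give $\sum G^k\le\theta$ over this stage. Therefore

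$$\Lambda\le\delta W^{m_1}+\theta=O(\delta U),$$

and (12) gives $V\ge(1-O(\delta))U$. □

**Proposition 2.1** *The state at time $m'$ is loaded at $B$, and $|e^k|\ge\delta^6$ for $m\le k\le m'$.*

**Proof:** By lemma 2.4, $U\le12V\le12V^{m'}$.

No regular iteration of the second stage samples $P$, and the product $\Pi$ over this stage is at most $\exp(-T/2)\le\delta^3$. By (9) and (11), $|a_1|+|a_2|=O(\delta^3V)$ at the end of the stage.

We claim that no regular iteration of the third stage has positive flow. Until the first such iteration, $a_1$ and $a_2$ change only in stray iterations, so they remain $O(\delta^3V)$. Smoothing at $P$ keeps $a_3\ge0$. Lemma 2.3 gives $\min\{b_1,b_2+b_3\}\ge V/2$. Hence smoothing cannot violate (3), and (5) proves the claim.

It follows that $a_1$ and $a_2$ stay small until time $m'$. During the third stage, $a_3$ is multiplied by a factor of at most $\exp(-T/2)$, apart from stray iterations. Using (11) and lemma 2.3, we get

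$$|a_1^{m'}|+|a_2^{m'}|+a_3^{m'}=O(\delta^3V^{m'}),\qquad b^{m'}=\frac{V^{m'}}{11}(11,-19,30)+O(\delta V^{m'}).$$

Put $U'=-b_2^{m'}$. Then $U'\ge1.5V^{m'}$, and all the conditions for being loaded at $B$ follow once we check that $U'\ge\delta^5$. If $U\ge12\delta^5$, then $U'\ge U/12\ge\delta^5$. Otherwise lemma 2.4 gives $U'\ge1.35U\ge\delta^5$.

It remains to bound the error from below. During the first stage, (9) and lemma 2.3 give

$$-a_2^k\ge U-5W^k-O(\delta U)\ge U-10b_1^k-O(\delta U).$$

After the first stage, $b_1^k\ge V-O(\delta U)\ge U/13$. In both cases $\max\{|a_2^k|,|b_1^k|\}\ge\delta^5/22$. The true value of each of these two coordinates is $\delta^{10}$, so $|e^k|\ge\delta^6$. □

**Theorem 2.1** *There are constants $\delta,H,C_0>0$ for which the four points, the function $f$ and the initial approximation above have the following property. For every deterministic sequence $\alpha^k\in(0,1]$ with $\sum_k\alpha^k=\infty$ and $\sum_k(\alpha^k)^2<\infty$, there are independent indices $s^k$ such that:*

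*(i) A.1–A.3 hold, $\ell_c(v)>0$ for every cycle, and $\mathbb P(s^k=j)\ge\delta^{10}/4$ for all $j$ and $k$;*

*(ii) with positive probability, the iterates of figure 1 have no limit and satisfy $|\hat v^k-v|\ge\delta^6$ for every $k$.*

*The probability in (ii) is also at least $1-C_0\sum_k(\alpha^k)^2$.*

**Proof:** Part (i) was checked in the construction. On $\mathcal E$, proposition 2.1 and its mirror image show that the phases of the relaxed algorithm start in states that are alternately loaded at $A$ and at $B$. The sets of such states are closed and disjoint, so the iterates have no limit. The proposition gives the error bound from $k_0$ on. Before $k_0$, the bound holds because $a_2^k=-1$.

By lemma 2.2, the errors on $\mathcal E$ are bounded by a constant that depends on neither $H$ nor the step sizes. Every noncritical cycle has $\ell_c(v)\ge H$. For large $H$, all the relaxed iterates on $\mathcal E$ therefore lie in $K$, including $\hat v^0$. A solution of step 3 over $K'$ that lies in $K$ also solves step 3 over $K$. Hence the two algorithms coincide on $\mathcal E$, and (7) completes the proof. □

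**Remark:** The failure is caused by holding the sampled gradient fixed. Suppose that we instead project $\tilde v^k$ orthogonally onto $K$, in the manner of Powell, Ruszczyński & Topaloglu (2004), or make no repair at all. Then $|e^{k+1}|\le|\tilde v^k-v|$, and in our example

$$E[|e^{k+1}|^2\mid\mathcal F^k]\le(1-\theta\alpha^k/4)|e^k|^2+10(\alpha^k)^2.$$

The supermartingale convergence theorem then gives $e^k\to0$ a.s.

## 3 Convergence for Multidimensional Recourse Functions

We return to arbitrary points and to the algorithm in figure 1. In this section, $C$ denotes constants that depend only on $x_1,\dots,x_S$.

### 3.1 Important Properties

For a set $I$ of cycles, let $\bar I$ be the set of all cycles that can be formed from the arcs of members of $I$. Let $\mathcal T_I$ be the closed convex cone of all $r$ such that each $r_j$ is a nonnegative combination of the vectors $x_{c(j)}-x_j$ with $j\in c\in I$. By property 1.1, $r^k\in\mathcal T_I$ whenever $I$ contains the cycles that are tight at $\hat v^{k+1}$.

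**Lemma 3.1** *(i) If $g\in K$ and $c\in\bar I$, then $\ell_c(g)\le\sum_{c'\in I}\ell_{c'}(g)$.*

*(ii) If $r\in\mathcal T_I$, $\epsilon\ge0$ and $\ell_c(r)\le\epsilon$ for all $c\in\bar I$, then $|r|\le C\epsilon$.*

**Proof:** For (i), take the arcs of all members of $I$ with multiplicity, and remove one copy of each arc of $c$. In-degrees still equal out-degrees, so the remaining arcs decompose into cycles. Each of these has nonnegative weight.

For (ii), there are finitely many sets $I$. By homogeneity and compactness, it is enough to treat $\epsilon=0$. Consider the graph formed by the arcs of $I$, weighted by $r$. It has no positive cycle, so longest path lengths give numbers $h_j$ with

$$\langle r_i,x_j-x_i\rangle\le h_j-h_i\qquad\text{for each of its arcs }(i,j).$$

Each component of the graph is strongly connected, since it is a union of cycles. Let $i$ maximize $h$ on a component. Write $r_i=\sum_j\lambda_j(x_j-x_i)$ with $\lambda_j\ge0$, where $j$ ranges over the successors of $i$. Then

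$$|r_i|^2\le\sum_j\lambda_j(h_j-h_i)\le0.$$

Thus $r_i=0$, and so $h_j\ge h_i$ for every successor $j$. The successors are therefore maximizers too. Repeating the argument shows that $r$ vanishes on the whole component. Indices outside the graph have $r_j=0$ by the definition of $\mathcal T_I$. □

The next lemma is an oscillation inequality. The method of induction on the number of active constraints comes from the theory of reflected processes (Bernard & El Kharroubi (1991), Dai & Williams (1995), Kang & Williams (2007)). Those papers prescribe a direction of reflection on each face. Here the direction depends on the sampled point, and lemma 3.1 handles all possible directions together.

**Lemma 3.2** *Let $g^m,\dots,g^n\in K$ satisfy $g^{k+1}=g^k+u^k+q^k+r^k$. Assume that $q^k\in K$ and $r^k\in\mathcal T_{I_k}$, where $I_k$ is the set of cycles that are tight at $g^{k+1}$. Then*

$$\Big|\sum_{k=m}^{n-1}r^k\Big|\le C\omega,\qquad\text{where }\ \omega=\max_{m\le l\le l'\le n}\Big|\sum_{k=l}^{l'-1}u^k\Big|.$$

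**Proof:** We use induction on the size of $I=\bigcup_kI_k$, which is at most the total number of cycles. If $I$ is empty, every $r^k$ vanishes.

Otherwise, for $c\in I$, let $t_c$ be the last time in $\{m+1,\dots,n\}$ at which $c$ is tight, and put $t=\min_{c\in I}t_c$. At least one member of $I$ is never tight after time $t$. The induction hypothesis gives

$$\Big|\sum_{k=t}^{l-1}r^k\Big|\le C\omega\qquad(t\le l\le n).\tag{13}$$

Since $\ell_c(q^k)\ge0$, every $c\in I$ satisfies $0=\ell_c(g^{t_c})\ge\ell_c(g^t)-C\omega$. By lemma 3.1(i), $\ell_c(g^t)\le C\omega$ for every $c\in\bar I$.

The vector $r=\sum_{k=m}^{t-1}r^k$ belongs to $\mathcal T_I$. For $c\in\bar I$,

$$\ell_c(r)=\ell_c(g^t)-\ell_c(g^m)-\sum_{k=m}^{t-1}\ell_c(q^k)-\ell_c\Big(\sum_{k=m}^{t-1}u^k\Big)\le C\omega.$$

Lemma 3.1(ii) gives $|r|\le C\omega$. Together with (13), this completes the induction. □

### 3.2 Convergence Proof

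We first allow arbitrary sampling. Following Topaloglu & Powell (2003), we compare the iterates with averages that are never repaired. Put $\gamma_j^k=\alpha^k1_{\{s^k=j\}}$, and define

$$y^0=e^0,\qquad y_j^{k+1}=(1-\gamma_j^k)y_j^k+\gamma_j^k\zeta^k.$$

Under A.1–A.3, the martingale $\sum_k\gamma_j^k\zeta^k$ converges and $\sum_k\gamma_j^k=\infty$, so $y^k\to0$ a.s. The difference $z^k=e^k-y^k$ satisfies

$$z^0=0,\qquad z_j^{k+1}=(1-\gamma_j^k)z_j^k+r_j^k.\tag{14}$$

Call $x_j$ *obtuse* if $\langle x_i-x_j,x_l-x_j\rangle<0$ for some $i,l$. The first case of the next proposition is essentially the theorem of Topaloglu and Powell. We include a short proof under our assumptions.

**Proposition 3.1** *Under A.1–A.3, $\hat v^k\to v$ a.s. in each of the following cases:*

*(i) the points are collinear;*

*(ii) all the points are vertices of their convex hull, and at most one of them is obtuse.*

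**Proof:** (i) All repairs are parallel to the line, so we may take $d=1$ and $x_1<\dots<x_S$. If $r_j^k>0$, then $\hat v_j^{k+1}=\hat v_i^{k+1}$ for some $i>j$, and hence $e_j^{k+1}\le e_i^{k+1}$. Thus

$$z_j^{k+1}\le\max\Big\{(1-\gamma_j^k)z_j^k,\ \max_{i>j}e_i^{k+1}-y_j^{k+1}\Big\},$$

where the second term is absent for $j=S$. Downward induction on $j$ gives $\limsup_ke_j^k\le0$. The lower bound is symmetric.

(ii) Call $j$ *safe* if $\liminf_k\langle e_j^k,x_i-x_j\rangle\ge0$ for every $i$. By (2) and (14), $z_j^k$ is a nonnegative combination of the vectors $x_i-x_j$. So every point that is not obtuse is safe.

We claim that $e_j^k\to0$ if all indices other than $j$ are safe. Since $x_j$ is a vertex, there are arbitrarily small vectors $p$ with $\langle p,x_i-x_j\rangle>0$ for all $i\ne j$. Fix one of them.

If a cycle $c\ni j$ is tight at $\hat v^{k+1}$, then $\ell_c(e^{k+1})=-\ell_c(v)\le0$. The other indices on $c$ are safe, so

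$$\langle z_j^{k+1},x_{c(j)}-x_j\rangle\le o(1).$$

By (2), $\langle z_j^{k+1}-p,r_j^k\rangle\le0$ for large $k$. When $s^k\ne j$, this implies $|z_j^{k+1}-p|\le|z_j^k-p|$. When $s^k=j$, we have $r_j^k=0$. In both cases,

$$|z_j^{k+1}-p|\le(1-\gamma_j^k)|z_j^k-p|+\gamma_j^k|p|.$$

Hence $\limsup_k|z_j^k|\le2|p|$, which proves the claim.

Apply the claim first to the obtuse point, if there is one. All points are then safe, and the claim applies to each of them. □

**Corollary 3.1** *Fix $d$ and $S$. Assumptions A.1–A.3 guarantee $\hat v^k\to v$ a.s. for all configurations of $S$ points in $\mathbb R^d$ and all initial approximations if and only if $d=1$ or $S\le3$.*

**Proof:** A triangle has at most one obtuse angle, so proposition 3.1 proves sufficiency.

For $d\ge2$ and $S\ge4$, embed the example of section 2 in a coordinate plane. Add points one at a time, each outside the convex hull of the earlier ones. Give each new point $x_j$ a height so low that all arcs into it have reduced weight at least 1. Choose a vector that has positive inner product with $x_i-x_j$ for all earlier $i$. Let $w_j$ be a multiple of it so large that all arcs out of $j$ also have reduced weight at least 1.

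Put $v_j=\hat v_j^0=Hw_j$ at the new points, and let every uniform draw in the schedule range over all $S$ points. The critical cycles are unchanged, and all other cycles have $\ell_c(v)\ge H-C$.

In the relaxed algorithm, the new points are never repaired, so their errors are at most $|\nu|$. Sampling them leaves the original four estimates unchanged. The proof of theorem 2.1 therefore applies with a larger $H$. □

Our last result removes all restrictions on the points when the sampling is nearly uniform. Conditions that balance the update frequencies are familiar in asynchronous stochastic approximation (Borkar (1998)). The additional work here is to control the repairs.

**Theorem 3.1** *For every configuration $x_1,\dots,x_S\in\mathbb R^d$, there is $\eta>0$, depending only on the points, with the following property. If A.1–A.3 hold and*

$$\big|\mathbb P(s^k=j\mid\mathcal F^k)-1/S\big|\le\eta\qquad\text{a.s. for all }j\text{ and }k,$$

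*then $\hat v^k\to v$ a.s. from every initial approximation.*

**Proof:** Write

$$e^{k+1}=(1-\alpha^k/S)e^k+\alpha^k\chi^k+r^k,\qquad\chi_j^k=1_{\{s^k=j\}}\zeta^k-\big(1_{\{s^k=j\}}-1/S\big)e_j^k.$$

Then $|\chi^k|\le M+|e^k|$ and $|E[\chi^k\mid\mathcal F^k]|\le\eta|e^k|$.

Divide the iterations into consecutive deterministic windows. For a window that starts at $m$, put $\lambda^k=\prod_{t=m}^{k-1}(1-\alpha^t/S)^{-1}$. End the window at the first $n$ with $\lambda^n\ge4$. Then $\lambda^n\le8$ and $\sum_{k=m}^{n-1}\alpha^k\le S\log8$.

The vectors $g^k=\lambda^k\hat v^k$ lie in $K$ and satisfy

$$g^{k+1}=g^k+\lambda^{k+1}\alpha^k\chi^k+(\lambda^{k+1}-\lambda^k)v+\lambda^{k+1}r^k.$$

Since $v\in K$, lemma 3.2 applies on every initial part of the window, with $u^k=\lambda^{k+1}\alpha^k\chi^k$. Hence

$$X:=\max_{m\le k\le n}|\lambda^ke^k-e^m|\le C\omega.$$

Let $\|\cdot\|$ be the $L^2$ norm, and put $\sigma^2=\sum_{k=m}^{n-1}(\alpha^k)^2$. Property 1.1 shows that $X$ is bounded. Throughout the window, $|e^k|\le|e^m|+X$. We split $\chi^k$ into its conditional mean and a martingale difference. Doob's inequality then gives a constant $C_1$, depending only on the points, such that

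$$\|X\|\le C_1(\eta+\sigma)\big(\|e^m\|+\|X\|\big)+C_1M\sigma.$$

Take $\eta=1/(4C_1)$. All but finitely many windows have $\sigma\le\eta$. For these windows,

$$\|X\|\le\|e^m\|+2C_1M\sigma,\qquad\|e^n\|\le\frac{\|e^m\|+\|X\|}{4}\le\frac{\|e^m\|}{2}+C_1M\sigma.$$

The numbers $\sigma$ are square summable over the windows. By the second inequality, so are the numbers $\|e^m\|$, and by the first, so are the numbers $\|X\|$. Therefore the sum over all windows of $E[\max_{m\le k\le n}|e^k|^2]$ is finite, and $e^k\to0$ a.s. □
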